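# A Randomized Importance Weighting Approach to Truthful Bandits with Non-Myopic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit forecasting with strategic experts, a learner consults one of $N$ experts in each of $T$ rounds, and each expert chooses its reports so as to be consulted later. For non-myopic experts, who may care about any future round, the best known exactly truthful mechanism has regret $\tilde O(N^{1/3}T^{2/3})$. Komiyama, Mehta, and Mortazavi conjectured that no truthful mechanism improves on $T^{2/3}$. We disprove this conjecture with a strictly truthful mechanism whose regret is $O(\sqrt{NT\log T})$. This is within a factor $\sqrt{\log T}$ of the lower bound for non-strategic experts. The mechanism is a variant of Tsallis-INF that multiplies each importance-weighted loss by an independent uniform random variable. With decreasing learning rates, it remains strictly truthful and also has polylogarithmic regret on stochastic losses. For two experts, it attains the optimal rates in both settings.

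## I. Introduction

The adversarial multi-armed bandit problem is a basic model of learning from partial feedback. A learner selects one of $N$ arms in each of $T$ rounds and observes only the loss of that arm. The minimax regret is $\Theta(\sqrt{NT})$ for $T\ge N$ [1], [2].

In many applications the arms are forecasters who are paid when they are consulted. Such an expert may distort a forecast if this raises its chance of being consulted again. Freeman *et al.* [5] therefore asked for learning algorithms under which honest reporting is optimal. For *myopic* experts, who care only about the next round, this requirement is compatible with $O(\sqrt{NT})$ regret [6].

The problem is harder for *non-myopic* experts. A report changes whom the learner consults, hence which losses it observes, hence all its later decisions. Honesty must be optimal after all these effects are taken into account. Komiyama, Mehta, and Mortazavi [8] gave the first no-regret truthful bandit mechanism for this setting. It learns only in separate exploration rounds and has regret $O(N^{1/3}T^{2/3}\log T)$. They conjectured that this dependence on $T$ "is unimprovable for any truthful mechanism" [8, Section 1].

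We make two contributions. First, we disprove the conjecture under the definition of truthfulness used in [8]. Our mechanism has regret $O(\sqrt{NT\log T})$ and learns in every round. It is strictly truthful even if the experts see all its past random draws and deviate adaptively. Second, we give a technique for proving exact truthfulness when exploration is adaptive. We multiply each loss estimate by an independent variable that is uniform on $[0,2]$. The effect of one report on any future selection then has an exact representation through a martingale. For the $1/2$-Tsallis regularizer, the variance of this martingale stays small even when some experts are rarely selected.

The technique allows time-varying learning rates. It therefore also yields a single truthful mechanism with $\tilde O(\sqrt{NT})$ adversarial regret and polylogarithmic stochastic regret.

## II. Related Work

Roughgarden and Schrijvers [4] studied experts who maximize their unnormalized weights. Freeman *et al.* [5] considered experts who maximize their selection probabilities. For myopic experts under bandit feedback, they obtained regret $O(T^{2/3}(N\log N)^{1/3})$. Zimmert and Marinov [6] improved this to $O(\sqrt{NT})$, again for myopic experts.

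For non-myopic experts, Frongillo *et al.* [7] showed that follow-the-regularized-leader is approximately truthful under full information. Witkowski *et al.* [9] introduced incentive compatibility under belief independence and gave an exactly truthful lottery mechanism for one-shot competitions. Komiyama *et al.* [8] extended this notion and mechanism to online learning, and their bandit result is the closest to ours. Like [8] and [9], we convert each loss into a Bernoulli variable.

Our base algorithm is INF with the $1/2$-Tsallis entropy [2]. Our regret analysis follows the decomposition and self-bounding argument of Zimmert and Seldin [3].

Random multipliers have been used for other purposes. Van Erven, Kotłowski, and Warmuth [10] apply dropout to losses under full information. Takemura and Ito [11] multiply each arm's confidence width by an independent uniform factor to diversify the chosen arms. Differentiating an expectation along sample paths is the idea of perturbation analysis in simulation [12]. Nissim, Smorodinsky, and Tennenholtz [13] add a small strictly truthful component to outweigh small incentive violations, and the linear term in our sampling rule has the same role.

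## III. Bandits with Non-Myopic Experts

### A. Problem Setting

We use the model of [8]. Let $N,T\ge2$ and $[N]=\{1,\dots,N\}$. Let $\ell:[0,1]\times\{0,1\}\to[0,1]$ be a *strictly proper* loss, such as the squared loss. This means that
$$
\varepsilon(r;b):=\mathbb E_{o\sim\mathrm{Ber}(b)}[\ell(r,o)-\ell(b,o)]>0\qquad\text{for all } r\ne b .
$$

In round $t\in[T]$, the mechanism selects an expert $I_t\in[N]$ and receives only that expert's report $r_t(I_t)\in[0,1]$. The outcome $o_t\in\{0,1\}$ is then revealed, and the mechanism suffers $\ell(r_t(I_t),o_t)$. After round $T$, it selects a final expert $I_{T+1}$.

Expert $j$ believes that $o_t=1$ with probability $b_t(j)$. We write $\ell_t(j)=\ell(b_t(j),o_t)$. When the experts report their beliefs, the *regret* is
$$
R(T)=\max_{j\in[N]}\ \mathbb E\Big[\sum_{t\in[T]}\big(\ell_t(I_t)-\ell_t(j)\big)\Big].
$$

In the *adversarial setting*, the beliefs and outcomes are arbitrary and fixed in advance. In the *stochastic setting*, the vectors $\ell_t$ are i.i.d., and some expert $j^*$ satisfies $\Delta_j:=\mathbb E[\ell_t(j)-\ell_t(j^*)]>0$ for all $j\ne j^*$.

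### B. Assumptions on beliefs and incentives

Each expert $i$ has a subjective distribution over the outcomes and the reports that the other experts would make. As in [8] and [9], we assume *belief independence*: under this distribution, the pairs $(o_t,(r_t(j))_{j\ne i})$ are independent across rounds. Their laws may vary with $t$, and reports and outcomes may be arbitrarily correlated within a round. The actual outcomes need not follow any expert's belief.

A *history* consists of all earlier selections, observed reports, outcomes, and random draws of the mechanism.

**Definition 1** (Bandit online incentive compatibility under belief independence [8]). A mechanism is *strictly truthful* if the following holds for every expert $i$, every belief-independent distribution, all $1\le t<\tau\le T+1$, and every history of the first $t-1$ rounds. Conditional on the history, the reports $(b_s(i))_{t\le s<\tau}$ give a strictly larger subjective probability of $I_\tau=i$ than any other reports $(r_s(i))_{t\le s<\tau}$.

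Under such a mechanism, honesty maximizes every nonnegative combination of an expert's future selection probabilities.

## IV. Motivating Example

This section gives intuition only and is not used in the proofs.

Consider two experts with cumulative loss estimates $x(1)$ and $x(2)$. Expert 1 is selected with probability $q$, whose derivative in $x(1)$ is $q'<0$. Suppose that in the coming round expert 1 has loss $1$ and expert 2 has loss $0$. As an idealization of the later rounds, suppose that expert 1 eventually wins if and only if its estimate after this round is at most $c$. Let $y=c-x(1)$, and assume $0<y<1/q$.

With ordinary importance weighting, selecting expert 1 adds $1/q$ to its estimate. It therefore wins with probability $1-q$, which *increases* with $x(1)$. A worse forecast in the past helps the expert avoid being observed now.

Now let the increment be $U/q$, with $U$ uniform on $[0,2]$. The winning probability becomes $1-q+q^2y/2$, and its derivative in $x(1)$ is
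$$
|q'|(1-qy)-q^2/2 .
$$
This is negative whenever $|q'|<q^2/2$, so the incentive has the correct sign.

Over many rounds, the indirect effects of a report accumulate. Lemma 2 in the appendix shows that they form a martingale with variance of order $(q')^2/q^3$ per round. For exponential weights with learning rate $\eta$, this quantity is about $\eta^2/q$ when $q$ is small. For the $1/2$-Tsallis regularizer, $|q'|=O(\eta q^{3/2})$, so it is $O(\eta^2)$. This permits a learning rate close to $1/\sqrt T$.

## V. Proposed Algorithm

Let $H(p)=2(\sum_j\sqrt{p(j)}-1)$. For $\eta>0$ and $x\in\mathbb R^N$, let $p^\eta(x)$ minimize $\langle p,x\rangle-H(p)/\eta$ over probability vectors $p$. Its coordinates are
$$
p^\eta_j(x)=\big(\eta\,(x(j)-\nu)\big)^{-2},\tag{1}
$$
where $\nu<\min_jx(j)$ is the unique number for which they sum to one.

The algorithm takes an even integer $k\ge2$ and learning rates $\eta_1\ge\dots\ge\eta_T>0$. We set
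$$
\eta_{T+1}=\eta_T,\qquad \gamma_t=(84k\eta_t)^2,\qquad \kappa=\eta_T\gamma_T^2/T .
$$
With $\bar x=\frac1N\sum_jx(j)$, the sampling rule is
$$
q_{t,j}(x)=(1-2N\gamma_t)\,p_j^{\eta_t}(x)+2\gamma_t+\kappa\,(\bar x-x(j)).\tag{2}
$$
Let $e_j$ denote the $j$-th standard basis vector.

**Algorithm 1: Perturbed Tsallis-INF**

1. Set $x_1=0$.
2. For $t=1,\dots,T$:
   - Select $I_t=j$ with probability $q_{t,j}(x_t)$.
   - Observe $r_t(I_t)$ and $o_t$.
   - Independently draw $B_t\sim\mathrm{Ber}(\ell(r_t(I_t),o_t))$ and $U_t\sim\mathrm{Unif}[0,2]$.
   - Set $x_{t+1}=x_t+\dfrac{B_tU_t}{q_{t,I_t}(x_t)}\,e_{I_t}$.
3. Select $I_{T+1}=j$ with probability $q_{T+1,j}(x_{T+1})$.

The variable $B_t$ makes all future selection probabilities affine in the current loss. The multiplier $U_t$ ensures that the selected expert's slope has the correct sign, up to an error that is exponentially small in $k$. The linear term in (2) outweighs this error. As in Tsallis-INF, each round requires one scalar root computation for $\nu$.

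## VI. Incentive and Regret Analysis

We use the following conditions on the parameters:
$$
\text{(C1)}\ \ N\gamma_1\le\tfrac14,\qquad
\text{(C2)}\ \ e^{-k/2}\le\kappa,\qquad
\text{(C3)}\ \ \sum_{t\in[T]}\eta_t^2\le\frac{1}{10^5k}.
$$
Condition (C1) ensures that (2) is a probability vector at every reachable state. All proofs are in the appendix. The $O(\cdot)$ notation hides absolute constants, which we have not optimized.

**Theorem 1** (Truthfulness). Suppose that (C1)–(C3) hold, or that $N=2$ and (C1) holds. Then Algorithm 1 is strictly truthful.

More precisely, fix $i$, a belief, $t<\tau$, and a history as in Definition 1. Let expert $i$ follow any history-dependent randomized strategy from round $t$ on, and let $r_s(i)$ be the report that it would make if selected in round $s$. Then
$$
\Pr[I_\tau=i]\ \le\ \Pr\nolimits_{\rm truthful}[I_\tau=i]-\frac\kappa4\sum_{s=t}^{\tau-1}\mathbb E\big[\varepsilon(r_s(i);b_s(i))\big].\tag{3}
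$$

**Theorem 2** (Regret bound with a fixed learning rate). Let $k=2\lceil24\ln(NT)\rceil$ and $\eta_t=(10^5k(T+Nk))^{-1/2}$. Then Algorithm 1 is strictly truthful, and in the adversarial setting
$$
R(T)=O\big(\sqrt{NT\log T}\big).
$$

**Theorem 3** (Regret bounds with decreasing learning rates). Let $k$ be as in Theorem 2 and $\eta_t=(10^5k^2(t+N))^{-1/2}$. Then Algorithm 1 is strictly truthful, and
$$
R(T)=\begin{cases}O\big(\sqrt{NT}\,\log T\big)&\text{(adversarial setting)},\\[2pt] O\big(\sum_{j\ne j^*}(\log T)^3/\Delta_j\big)&\text{(stochastic setting)}.\end{cases}
$$

**Theorem 4** (Regret bounds for two experts). Let $N=2$, $k=2$, and $\eta_t=1/(500\sqrt{t+2})$. Then Algorithm 1 is strictly truthful. Its regret is $O(\sqrt T)$ in the adversarial setting and $O((\log T)/\Delta)$ in the stochastic setting with gap $\Delta$.

We compare these bounds with the standard lower bound, which does not involve incentives.

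**Theorem 5** (Theorem 5.1 in Auer *et al.* [1]). For every bandit algorithm, there are losses $\ell_t(j)\in\{0,1\}$ for which $R(T)\ge\min\{\sqrt{NT},T\}/20$.

Such losses arise in our model under the squared loss by taking $o_t=1$ and $b_t(j)\in\{0,1\}$. For any other strictly proper loss, the same construction scales the bound by $\ell(0,1)-\ell(1,1)>0$.

Hence, for $T\ge N$, the minimax regret of strictly truthful mechanisms is $\tilde\Theta(\sqrt{NT})$, and it is $\Theta(\sqrt T)$ for two experts. We do not determine whether the factor $\sqrt{\log T}$ can be removed for $N\ge3$.

## Appendix

### A. Preliminary

We assume (C1) throughout. It implies $\gamma_t\le1/8$ and $\eta_t=\sqrt{\gamma_t}/(84k)\le1/168$.

#### 1) Definitions

For $d\in\mathbb R^N$, let $\operatorname{osc}(d)=\max_jd(j)-\min_jd(j)$. For $t\le T+1$, define the open box
$$
\mathcal X_t=(-1,\ 2t/\gamma_T)^N .
$$
We also use the weights $w_j^\eta(x)=p_j^\eta(x)^{3/2}/\sum_lp_l^\eta(x)^{3/2}$. We omit the arguments $x$ and $\eta$ when they are clear.

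#### 2) Properties of the sampling rule

**Lemma 1.** The map $p^\eta$ is smooth, and for all $d\in\mathbb R^N$,
$$
\langle\nabla p_j^\eta,d\rangle=-2\eta\,p_j^{3/2}\sum_lw_l\,\big(d(j)-d(l)\big).\tag{4}
$$
For $t\le T+1$ and $x\in\mathcal X_t$, the numbers $q_{t,j}(x)$ sum to one and satisfy
$$
\tfrac12p_j^{\eta_t}+\gamma_t\le q_{t,j}\le p_j^{\eta_t}+3\gamma_t,\tag{5}
$$
$$
|\langle\nabla q_{t,j},d\rangle|\le7\eta_t\,q_{t,j}^{3/2}\operatorname{osc}(d).\tag{6}
$$
If $t\le T$ and $0\le a\le2/q_{t,j}(x)$, then $x+ae_j\in\mathcal X_{t+1}$. In particular, $x_t\in\mathcal X_t$ for every history.

*Proof.* The number $\nu$ in (1) is smooth in $x$ by the implicit function theorem. Differentiating (1) gives
$$
\langle\nabla p_j,d\rangle=-2\eta p_j^{3/2}\big(d(j)-\langle\nabla\nu,d\rangle\big).
$$
These derivatives sum to zero, so $\langle\nabla\nu,d\rangle=\sum_lw_ld(l)$. This proves (4).

The numbers in (2) clearly sum to one. For $x\in\mathcal X_t$, we have
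$$
|\bar x-x(j)|\le1+2(T+1)/\gamma_T\le4T/\gamma_T,
$$
and hence $\kappa|\bar x-x(j)|\le4\eta_T\gamma_T\le\gamma_t$. Together with $1-2N\gamma_t\ge1/2$, this gives (5).

By (2) and (4), $|\langle\nabla q_{t,j},d\rangle|\le(2\eta_tp_j^{3/2}+\kappa)\operatorname{osc}(d)$. We have $p_j\le2q_{t,j}$ and $\kappa\le\eta_t\gamma_t^{3/2}\le\eta_tq_{t,j}^{3/2}$. Since $2^{5/2}+1<7$, (6) follows.

The last claim holds because $2/q_{t,j}\le2/\gamma_T$. ∎

### B. Lemmas for Bounding the Effect of a Loss

Fix an expert $i$, a target round $\tau\le T+1$, and arbitrary vectors $\mu_1,\dots,\mu_T\in[0,1]^N$. Consider the following Markov chain. At time $t$ and state $x$, draw $I=j$ with probability $q_{t,j}(x)$, then $B\sim\mathrm{Ber}(\mu_t(I))$, and independently $U\sim\mathrm{Unif}[0,2]$. The next state is
$$
x'=x+\frac{BU}{q_{t,I}(x)}e_I .
$$
Define $V_t:\mathcal X_t\to[0,1]$ by
$$
V_\tau=q_{\tau,i},\qquad V_t(x)=\mathbb E[V_{t+1}(x')]\quad(t<\tau).
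$$
Thus $V_t(x)$ is the probability of selecting $i$ in round $\tau$, starting from $x$ at time $t$. We will show that it is strictly decreasing in $x(i)$.

**Lemma 2.** Each $V_t$ is continuously differentiable. For $t<\tau$, $x\in\mathcal X_t$, and $d\in\mathbb R^N$,
$$
\langle\nabla V_t(x),d\rangle=\mathbb E\big[\langle\nabla V_{t+1}(x'),\,d+\xi e_I\rangle\big],
\qquad
\xi=2B(1-U)\frac{\langle\nabla q_{t,I}(x),d\rangle}{q_{t,I}(x)^2}.\tag{7}
$$

*Proof.* We first prove a scalar identity. For a continuously differentiable function $f$ and $q>0$, let $G(q)=q\,\mathbb E[f(U/q)-f(0)]$. The variable $U$ has density $1/2$ and satisfies $\Pr[U>u]=(2-u)/2$ on $[0,2]$. Hence
$$
\mathbb E[f(U/q)-f(0)]=\int_0^2\frac{f'(u/q)}q\cdot\frac{2-u}2\,du=\frac1q\,\mathbb E[(2-U)f'(U/q)].
$$
It follows that
$$
G'(q)=\mathbb E[f(U/q)-f(0)]-\frac1q\mathbb E[Uf'(U/q)]=\frac2q\,\mathbb E[(1-U)f'(U/q)].\tag{8}
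$$

We now use backward induction, starting from the smooth function $V_\tau$. Write $F=V_{t+1}$ and $q_j=q_{t,j}(x)$. Since $\sum_jq_j=1$,
$$
V_t(x)=F(x)+\sum_j\mu_t(j)\,q_j\,\mathbb E\big[F(x+Ue_j/q_j)-F(x)\big].
$$
By Lemma 1, all arguments of $F$ lie in the open set $\mathcal X_{t+1}$. As $F$ is continuously differentiable and $U$ has compact range, we may differentiate under the expectation, and the derivative is continuous.

Differentiating in direction $d$ with the numbers $q_j$ held fixed gives $\mathbb E\langle\nabla F(x'),d\rangle$. By (8) with $f(a)=F(x+ae_j)$, the variation of the numbers $q_j$ contributes
$$
\sum_j\mu_t(j)\,\langle\nabla q_{t,j},d\rangle\,\frac2{q_j}\,\mathbb E\big[(1-U)\,\partial_jF(x+Ue_j/q_j)\big].
$$
Since $\Pr[I=j,B=1]=q_j\mu_t(j)$, this equals $\mathbb E[\xi\,\partial_IF(x')]$. ∎

Start the chain at any time $s\le\tau$ and any state $x_s\in\mathcal X_s$. Define
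$$
d_s=e_i,\qquad d_{t+1}=d_t+\xi_te_{I_t},
$$
where $\xi_t$ is given by (7) with $(x,d)=(x_t,d_t)$ and the draws $(I_t,B_t,U_t)$ of the chain. Let $\mathbb E_t$ denote expectation conditional on all draws before time $t$.

The variable $1-U_t$ is independent of $(I_t,B_t)$ and of the past. It has mean zero, second moment $1/3$, and absolute value at most one. By (6),
$$
|\xi_t|\le14\eta_t\,|1-U_t|\,q_{t,I_t}(x_t)^{-1/2}\operatorname{osc}(d_t).
$$
Using $q_{t,j}\ge\gamma_t=(84k\eta_t)^2$, we obtain for every $j$
$$
\mathbb E_t[\xi_t\mathbf 1\{I_t=j\}]=0,\qquad
|\xi_t|\le\frac{\operatorname{osc}(d_t)}{6k},\qquad
\mathbb E_t[\xi_t^2\mathbf 1\{I_t=j\}]\le66\,\eta_t^2\operatorname{osc}(d_t)^2.\tag{9}
$$
In the last bound, the probability $q_{t,j}$ cancels the factor $q_{t,j}^{-1}$, and $14^2/3<66$.

Thus $(d_t)_{s\le t\le\tau}$ is a bounded martingale. Iterating Lemma 2 yields
$$
\partial_iV_s(x_s)=\mathbb E\big[\langle\nabla q_{\tau,i}(x_\tau),d_\tau\rangle\big],\qquad\mathbb E[d_\tau]=e_i.\tag{10}
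$$

**Lemma 3.** Under (C1)–(C3),
$$
\mathbb E\big[(2\|d_\tau-e_i\|_\infty-1)_+\big]\le e^{-k/2}.
$$

*Proof.* Define
$$
z_t=d_t-e_i,\qquad\Psi_t=4^{-k}+\sum_jz_t(j)^k,\qquad\rho_t=\Psi_t^{1/k}.
$$
Since $k$ is even, $\rho_t\ge1/4$ and $\rho_t\ge\|z_t\|_k\ge\|z_t\|_\infty$. Therefore
$$
\operatorname{osc}(d_t)\le1+2\|z_t\|_\infty\le6\rho_t,
$$
and (9) gives $|\xi_t|\le\rho_t/k$.

Let $y(j)=|z_t(j)|+\rho_t/k$. On the event $I_t=j$, Taylor's theorem gives
$$
\Psi_{t+1}-\Psi_t\le k\,z_t(j)^{k-1}\xi_t+\frac{k^2}2\,y(j)^{k-2}\xi_t^2 .
$$
Taking expectations with (9), we obtain
$$
\mathbb E_t[\Psi_{t+1}]-\Psi_t\le1188\,k^2\eta_t^2\rho_t^2\sum_jy(j)^{k-2}.\tag{11}
$$

Conditions (C1) and (C2) imply $N\le1/\gamma_1\le1/\kappa\le e^{k/2}$, so $N^{1/k}\le\sqrt e$. By Minkowski's inequality, $\|y\|_k\le\rho_t(1+\sqrt e/k)$. Hölder's inequality then gives
$$
\sum_jy(j)^{k-2}\le N^{2/k}\|y\|_k^{k-2}\le e^{1+\sqrt e}\rho_t^{k-2}\le14.2\,\rho_t^{k-2}.
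$$
Substituting this into (11) shows that $\mathbb E_t[\Psi_{t+1}]\le(1+17000k^2\eta_t^2)\Psi_t$. Since $\Psi_s=4^{-k}$, condition (C3) implies
$$
\mathbb E[\Psi_\tau]\le4^{-k}e^{0.17k}.
$$

Finally, $(v-1)_+\le v^k$ for $v\ge0$. The expectation in the lemma is therefore at most
$$
2^k\,\mathbb E[\Psi_\tau]\le2^{-k}e^{0.17k}\le e^{-k/2}.\qquad∎
$$

**Lemma 4.** Under the assumptions of Theorem 1, $\partial_iV_s(x)\le-\kappa/4$ for all $s\le\tau$ and $x\in\mathcal X_s$.

*Proof.* Start the chain at $x_s=x$. By (2) and (10),
$$
\partial_iV_s(x)=(1-2N\gamma_\tau)\,\mathbb E\big[\langle\nabla p_i^{\eta_\tau}(x_\tau),d_\tau\rangle\big]-\kappa\Big(1-\frac1N\Big).\tag{12}
$$

Suppose first that (C1)–(C3) hold. For every $j\ne i$, we have $d_\tau(i)-d_\tau(j)\ge1-2\|d_\tau-e_i\|_\infty$. Hence (4) implies
$$
\langle\nabla p_i^{\eta_\tau}(x_\tau),d_\tau\rangle\le2\eta_\tau\big(2\|d_\tau-e_i\|_\infty-1\big)_+ .
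$$
By Lemma 3 and (C2), the first term in (12) is at most $2\eta_\tau\kappa\le\kappa/4$. The second is at most $-\kappa/2$.

Suppose instead that $N=2$, and let $j$ be the other expert. Then $\operatorname{osc}(d_t)=|d_t(i)-d_t(j)|$. By (9), each step changes $d_t(i)-d_t(j)$ by at most a fraction $1/(6k)$ of its absolute value. This difference starts at one, so it stays positive. By (4), the first term in (12) is nonpositive. ∎

### C. Proof of Theorem 1

All probabilities in this proof are under the belief of expert $i$, conditional on the given history. Define
$$
\mu_s(i)=\mathbb E[\ell(b_s(i),o_s)],\qquad\mu_s(j)=\mathbb E[\ell(r_s(j),o_s)]\quad(j\ne i).
$$
By belief independence, the outcome and the other experts' reports in round $s$ are independent of the earlier history and of $I_s$. If expert $i$ is truthful from round $t$ on, the state therefore follows the chain of Appendix B. Hence
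$$
\Pr\nolimits_{\rm truthful}[I_\tau=i]=V_t(x_t).
$$

Now consider any strategy and any round $s$ with $t\le s<\tau$. Let $\mathcal F_s$ consist of the history before round $s$ and the intended report $r_s(i)$. Write $\varepsilon_s=\varepsilon(r_s(i);b_s(i))\ge0$ and $q=q_{s,i}(x_s)$.

Given $\mathcal F_s$, the transition differs from that of the chain in only one respect: when $I_s=i$, the mean of $B_s$ is $\mu_s(i)+\varepsilon_s$. Therefore
$$
\mathbb E[V_{s+1}(x_{s+1})\mid\mathcal F_s]
=V_s(x_s)+q\,\varepsilon_s\,\mathbb E_U\big[V_{s+1}(x_s+Ue_i/q)-V_{s+1}(x_s)\big].
$$
The segment from $x_s$ to $x_s+2e_i/q$ lies in $\mathcal X_{s+1}$. By Lemma 4 and $\mathbb E[U]=1$, the last expectation is at most $-\kappa/(4q)$. Thus
$$
\mathbb E[V_{s+1}(x_{s+1})\mid\mathcal F_s]\le V_s(x_s)-\frac\kappa4\,\varepsilon_s .
$$

Taking expectations, summing over $s$, and using $\mathbb E[V_\tau(x_\tau)]=\Pr[I_\tau=i]$ proves (3). Any fixed report sequence other than the truthful one has $\varepsilon_s>0$ for some $s$, which gives the strict inequality in Definition 1. ∎

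### D. A Lemma for Bounding $R(T)$

From now on, the experts report truthfully, and expectations refer to the actual losses and the draws of the algorithm. Let $j^*$ attain the maximum in the definition of $R(T)$. We write
$$
p_t=p^{\eta_t}(x_t),\qquad q_t(j)=q_{t,j}(x_t),\qquad S_t=\sum_{j\ne j^*}\sqrt{p_t(j)}\le\sqrt N .
$$

**Lemma 5.** With the convention $1/\eta_0=0$,
$$
R(T)\le\sum_{t\in[T]}\Big(\frac2{\eta_t}-\frac2{\eta_{t-1}}+14\eta_t\Big)\mathbb E[S_t]+3N\sum_{t\in[T]}\gamma_t .
$$

*Proof.* Let $\hat\ell_t=x_{t+1}-x_t$. Given the past and $\ell_t$, its mean is $\ell_t$. Let
$$
\Phi_t(x)=\min_p\{\langle p,x\rangle-H(p)/\eta_t\},
$$
where $p$ ranges over probability vectors. The minimizer is unique, so $\nabla\Phi_t=p^{\eta_t}$. We decompose the regret as $R(T)=R^{mix}(T)+R^{pen}(T)+R^{stab}(T)$, where
$$
\begin{aligned}
R^{mix}(T)&=\mathbb E\sum_t\langle q_t-p_t,\ell_t\rangle,\\
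R^{pen}(T)&=\mathbb E\Big[\sum_t\big(\Phi_t(x_{t+1})-\Phi_t(x_t)\big)-x_{T+1}(j^*)\Big],\\
R^{stab}(T)&=\mathbb E\sum_t\big(\langle p_t,\hat\ell_t\rangle-\Phi_t(x_{t+1})+\Phi_t(x_t)\big).
\end{aligned}
$$

*1) Bounding $R^{mix}(T)$.* By (5), $R^{mix}(T)\le3N\sum_t\gamma_t$.

*2) Bounding $R^{pen}(T)$.* Since $H(e_{j^*})=0$, we have $\Phi_T(x_{T+1})\le x_{T+1}(j^*)$. Also, $-\Phi_1(x_1)=H(p_1)/\eta_1$. For $t\ge2$, evaluating the objective of $\Phi_{t-1}(x_t)$ at $p_t$ gives
$$
\Phi_{t-1}(x_t)-\Phi_t(x_t)\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)H(p_t).
$$
Summing and using $H(p_t)\le2S_t$, we obtain
$$
R^{pen}(T)\le\sum_t\Big(\frac2{\eta_t}-\frac2{\eta_{t-1}}\Big)\mathbb E[S_t].
$$

*3) Bounding $R^{stab}(T)$.* Fix $t$ and condition on the past. On the event $I_t=j$, let $a=B_tU_t/q_t(j)$ and $g(v)=p_j^{\eta_t}(x_t+ve_j)$. The $t$-th summand then equals $\int_0^a(g(0)-g(v))\,dv$. By (4) and $\mathbb E[U_t^2]=4/3$,
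$$
-g'=2\eta_tg^{3/2}(1-w_j)\ge0,\qquad\mathbb E[a^2\mathbf 1\{I_t=j\}]\le\frac4{3q_t(j)} .
$$
As $g$ is nonincreasing, the integral is at most $\eta_tp_t(j)^{3/2}a^2$. By (5), expert $j$ contributes at most $\frac83\eta_t\sqrt{p_t(j)}$ in expectation. The experts $j\ne j^*$ thus contribute at most $\frac83\eta_tS_t$ in total.

It remains to treat $j=j^*$. If $p_t(j^*)\le1/2$, then $\sqrt{p_t(j^*)}\le\sqrt{1-p_t(j^*)}\le S_t$, so its contribution is at most $\frac83\eta_tS_t$.

If $p_t(j^*)>1/2$, then $q_t(j^*)\ge1/4$ and $a\le8$. Along the segment,
$$
g^{3/2}(1-w_{j^*})=w_{j^*}\sum_{l\ne j^*}p_l^{3/2}\le1-g .
$$
Hence $(1-g)'\le2\eta_t(1-g)$, and for $v\le8$,
$$
1-g(v)\le e^{16\eta_t}(1-g(0))\le2S_t .
$$
Thus $-g'\le4\eta_tS_t$, and the integral is at most $2\eta_tS_ta^2$. The contribution of $j^*$ is then at most $\frac{32}3\eta_tS_t$.

In both cases, the conditional expectation of the $t$-th summand is at most $14\eta_tS_t$. Adding the three bounds proves the lemma. ∎

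### E. Proof of Theorem 2

We first check the conditions of Theorem 1. Since $\gamma_t=0.07056\,k/(T+Nk)$, condition (C1) holds. Condition (C3) is immediate.

For (C2), the inequalities $T+Nk\le k(T+N)\le kNT$ give
$$
\eta_T^{-2}\le10^5k^2NT.\tag{13}
$$
Hence $\eta_T\ge1/(317k\sqrt{NT})$ and $\gamma_T\ge0.07/(NT)$, so $1/\kappa\le10^5k(NT)^4$. Since $k\ge48\ln(NT)\ge64$, we have both $e^{k/4}\ge(NT)^4$ and $e^{k/4}\ge10^5k$. Their product gives (C2), so the algorithm is strictly truthful.

By Lemma 5,
$$
R(T)\le\frac{2\sqrt N}{\eta_1}+14\eta_1\sqrt N\,T+3N\gamma_1T=O\big(\sqrt{NTk}+Nk\big).
$$
Combining this with $R(T)\le T$ and $\min\{T,Nk\}\le\sqrt{NTk}$ gives $R(T)=O(\sqrt{NTk})$. If $N\le T$, then $k=O(\log T)$. If $N>T$, the claim follows from $R(T)\le T$. ∎

### F. Proof of Theorems 3 and 4

In both theorems, $\eta_t=1/(A\sqrt{t+N})$, with $A=10^{5/2}k$ in Theorem 3 and $A=500$ in Theorem 4. In both cases $\gamma_t\le0.12/(t+N)$, so (C1) holds. This suffices for truthfulness in Theorem 4.

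In Theorem 3, (C3) follows from $\sum_{t\in[T]}1/(t+N)\le\ln(NT)\le k$. Inequality (13) also holds, so (C2) follows as in Appendix E. Theorem 1 therefore applies.

We now apply Lemma 5. We have $2S_1/\eta_1\le3AN$ and $14\eta_t\le A/\sqrt t$. For $t\ge2$, we also have $2/\eta_t-2/\eta_{t-1}\le A/\sqrt t$. Therefore
$$
R(T)\le2A\sum_{t\in[T]}\frac{\mathbb E[S_t]}{\sqrt t}+C_0,\qquad C_0=3AN+N(1+\ln T).\tag{14}
$$

In the adversarial setting, (14) and $S_t\le\sqrt N$ give
$$
R(T)\le4A\sqrt{NT}+C_0 .
$$

In the stochastic setting, $\ell_t$ is independent of $I_t$. By (5),
$$
R(T)=\sum_t\sum_{j\ne j^*}\Delta_j\mathbb E[q_t(j)]\ge\frac12\sum_t\sum_{j\ne j^*}\Delta_j\mathbb E[p_t(j)].
$$
Subtract this inequality from twice (14). Using $\alpha\sqrt p-\beta p\le\alpha^2/(4\beta)$, we obtain
$$
\begin{aligned}
R(T)&\le\sum_t\sum_{j\ne j^*}\mathbb E\Big[4A\sqrt{p_t(j)/t}-\frac{\Delta_j}2p_t(j)\Big]+2C_0\\
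&\le8A^2(1+\ln T)\sum_{j\ne j^*}\frac1{\Delta_j}+2C_0 .
\end{aligned}
$$
Since $\sum_{j\ne j^*}1/\Delta_j\ge N-1\ge N/2$, the first term dominates $2C_0$.

Theorem 4 follows by setting $N=2$ and $A=500$. In Theorem 3, $A=O(\log T)$ when $N\le T$, which gives both stated bounds. When $N>T$, both follow from $R(T)\le T\le N-1$. ∎
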